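# Well-Conditioned Overcomplete Tensor Decomposition Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm of Hopkins, Schramm and Shi decomposes a 4-tensor $\sum_{i\le n}a_i^{\otimes4}$ when the squares and cubes of its components are well conditioned and a further parameter $\kappa$, which comes from its lifting step, is positive. We ask whether every efficient algorithm must depend on $\kappa$, and show that it must, unless NP = RP. With no assumption on $\kappa$, decomposition is hard even when the other condition numbers are constant and the decomposition is unique and stable under noise of constant spectral norm. For $\kappa$-non-degenerate components, the largest noise that can be tolerated in polynomial time is $\Theta(\kappa)$.

The same construction shows that it is NP-hard to decide whether the border rank of a 4-tensor equals the rank of its square flattening. Its main ingredient is the degree-4 pseudo-distribution on five signs that sum to zero.

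## 1 Introduction

Tensor decomposition asks us to recover vectors $a_1,\dots,a_n\in\mathbb R^d$ from
$$T=\sum_{i\le n}a_i^{\otimes4}+E,$$
where $E$ is an error tensor. It is the computational step in the method of moments. The *overcomplete* case $n>d$ arises when a model has more latent directions than observed coordinates.

There are three familiar ways for this problem to be badly posed.

1. (Hidden rank) The squares $a_i^{\otimes 2}$ may be nearly dependent, so that the $d^2\times d^2$ flattening of $T$ does not reveal $n$.
2. (Non-uniqueness) The tensor may have several decompositions.
3. (Instability) A small change in $T$ may move the components far.

Known algorithms assume more than the absence of these defects. Hopkins, Schramm and Shi [HSS19] *lift* the span $S$ of the squares to the span of the cubes, by intersecting $S\otimes\mathbb R^d$ with the symmetric tensors. Their guarantee depends on a parameter $\kappa$ that measures how transversal this intersection is.

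Since $\kappa$ is defined through one particular procedure, one might expect a better algorithm to do without it. Well-conditioned squares already suffice at order 5, by Jennrich's algorithm [Har70]. So we ask:

*Suppose the squares are well conditioned and the decomposition is unique and stable. Must an efficient algorithm still pay for small $\kappa$, and if so, how much?*

### 1.1 Our Results

We identify a 4-tensor with its square flattening, and write $\|\cdot\|$ for the spectral norm. For a vector $x$, let $\hat x=x\otimes x$ and $\bar x=x/\|x\|$. The following are the parameters of [HSS19], with components not required to have unit length.

**Definition 1.1.** Nonzero vectors $a_1,\dots,a_n$ are *$K$-conditioned* if the Gram matrix of the $\hat a_i$ has least eigenvalue at least $1/K$, and the Gram matrix of the $\hat a_i\otimes\bar a_i$ has norm at most $K$.

Let $P_{2,3}$ exchange the second and third tensor modes. The vectors are *$\kappa$-non-degenerate*, for $0<\kappa\le1$, if
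$$\|\tfrac12(\mathrm{Id}-P_{2,3})y\|\ge\kappa\|y\|\qquad\text{for all }y=\sum_i\hat a_i\otimes c_i\text{ with }c_i\perp a_i .$$

For two lists of $n$ vectors, $\mathrm{dist}(a,b)$ denotes $\max_i\|a_i-b_i\|$, minimized over reorderings and sign changes.

**Theorem 1.2.** There are an absolute constant $K$ and a polynomial-time map from Boolean circuits $\varphi$ to rational symmetric tensors $T\in(\mathbb R^d)^{\otimes4}$ with the following properties. The flattening of $T$ is positive semidefinite, its rank $n$ satisfies $d<n=O(|\varphi|)$, and its nonzero eigenvalues lie in $[1/K,K]$. Moreover:

1. If $\varphi$ is satisfiable, then $T=\sum_{i\le n}a_i^{\otimes4}$ for $K$-conditioned real vectors $a_i$.
2. Suppose $\|T-\sum_{i\le n}b_i^{\otimes4}\|\le\eta\le1/K$ for real vectors $b_i$. Then $\varphi$ is satisfiable. If its satisfying assignment is unique, then $\mathrm{dist}(a,b)\le K\eta$.
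3. If $\varphi$ is unsatisfiable, then $T$ is not a limit of complex tensors of rank at most $n$, symmetric or otherwise.

The *border rank* of $T$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. Parts 1 and 3 give the following.

**Corollary 1.3.** It is NP-hard to decide whether the border rank of a symmetric 4-tensor equals the rank of its flattening. This holds even when the flattening is positive semidefinite with all nonzero eigenvalues in $[1/K,K]$. The same is true of rank, symmetric rank and symmetric border rank, over $\mathbb R$ or $\mathbb C$.

Our second theorem determines the cost of small $\kappa$ up to a constant factor.

**Theorem 1.4.** Consider inputs $T=\sum_{i\le n}a_i^{\otimes4}+E$, where the $a_i$ are $K$-conditioned and $\kappa$-non-degenerate, and $\|E\|\le\eta$. The numbers $n,\kappa,\eta$ are given.

(a) For every $K$ there are $c>0$ and a randomized polynomial-time algorithm that, when $0<\eta\le c\kappa$, returns $b$ with $\mathrm{dist}(a,b)=O_K(\eta/\kappa)$.

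(b) There are absolute constants $K,C_0,c_0,\kappa_0>0$ such that the following holds for every rational $\kappa\in(0,\kappa_0]$. Unless NP = RP, no randomized polynomial-time algorithm returns $b$ with $\mathrm{dist}(a,b)\le c_0$ when $\eta=C_0\kappa$. This remains true under the promise that, for all real $b_1,\dots,b_n$,
$$\Big\|T-\sum_ib_i^{\otimes4}\Big\|\le\eta'\le1/K\quad\Longrightarrow\quad\mathrm{dist}(a,b)\le C_0(\eta'+\kappa).$$

Under this promise, exhaustive search finds the components to within $O(\kappa)$, and tolerates further noise of small constant norm. So the obstruction in (b) is computational.

The lower bounds are worst-case statements. The hard instances have $n=\Theta(d)$, their components have comparable but unequal lengths, and some pairs of components have constant correlation. We do not try to match the constants $c$ and $C_0$.

### 1.2 Related works

| Result | Type | Noise, for $K=O(1)$ | Conclusion |
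|---|---|---|---|
| [HSS19] | spectral | $c\kappa^2$ | 99% of the components |
| Theorem 1.4(a) | spectral and SDP | $c\kappa$ | all components |
| Theorem 1.4(b) | lower bound | $C_0\kappa$ | hard, even when stable |

**Algorithms.** FOOBI [DCC07] decomposes generic 4-tensors of rank $\Omega(d^2)$. Its robust versions [MSS16, BCPV19] also depend on an extra condition number produced by the method. Other guarantees assume frame conditions or random components [KKP21, JMX26].

Several uniqueness theorems come with efficient algorithms [Koi24, KMW24], now including Kruskal's [Siv26]. Theorem 1.2 shows that uniqueness does not give an algorithm in general, even with dimension-free stability. Theorem 1.4(a) is the smaller part of our contribution: it sharpens the analysis of the lift in [HSS19] and then applies the rounding theorem of [MSS16].

**Hardness.** Tensor rank is NP-hard to compute [Hås90, HL13] and to approximate [Swe18], and symmetric rank is NP-hard as well [Shi16]. These results make no promise of conditioning or stability, and they do not address border rank. Bläser, Ikenmeyer, Jindal and Lysikov [BIJL18] proved hardness for the related *border completion rank*. We know of no earlier proof for border rank itself. Wein [Wei23] gives low-degree evidence of hardness for random tensors whose rank far exceeds that of any flattening.

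**Borrowed ideas.** Our clause gadget is the knapsack pseudo-distribution of Grigoriev [Gri01] and Laurent [Lau03] on five variables. Its expression with seven positive weights and one negative weight is an instance of Blekherman's construction [Ble12], which builds on Hilbert's. Attaching a commutative algebra to a tensor of minimal border rank goes back to Strassen [Str83]; see also [LM17]. Passing to limits of spans of rank-one terms is standard, and underlies border apolarity [BB21].

## 2 Overview of reduction

**Decompositions are orthonormal bases.** Let $T$ be positive semidefinite of rank $n$, with image $S$. Give $S$ the *whitened* inner product $\beta(y,z)=y^\top T^+z$, where $T^+$ is the pseudoinverse. As in [HSS19], the squares in any $n$-term decomposition form a $\beta$-orthonormal basis of $S$. We encode satisfiability in the choice of this basis.

**Variables.** Three vectors of equal length at angles of $120^\circ$ have a rotation-invariant fourth moment. Each variable gets a copy of this tensor, and three chosen rotations represent its values.

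**Clauses.** Five signs cannot sum to zero, but there is a positive semidefinite tensor $F$ that behaves like their fourth moment. It has rank 6 as a matrix, and its image contains no nonzero square. However, there are five vectors $p_j$ such that each $F+p_j^{\otimes4}$ is a sum of seven fourth powers.

Each clause gets a copy of $F$, with up to three of the $p_j$ identified with vectors that represent its literals. The clause can then be decomposed by taking one term from a variable that satisfies it.

**Consistency.** Two clauses that take terms from different values of one variable produce squares that are not $\beta$-orthogonal. This obstruction involves boundedly many coordinates, so it survives noise of constant spectral norm.

**Border rank.** In a limit of decompositions, the individual terms can diverge. Along a subsequence their span still converges, to an $n$-dimensional commutative algebra of operators on $S$. We split $S$ into small invariant pieces. Each contributes at most its dimension to the algebra, while an unsatisfied clause contributes at most 1 instead of 6.

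**Organization.** Section 3 collects standard tools. Sections 4 and 5 construct the tensor. Section 6 rounds approximate decompositions to assignments, and Section 7 treats border rank. Section 8 proves Theorem 1.4(a), and Section 9 completes the remaining proofs.

## 3 Preliminaries

Elements of $\mathrm{Sym}^2$ are viewed as vectors, symmetric matrices or bilinear forms, and carry the Euclidean norm. In Sections 4–7, all implied constants are absolute.

**Linear algebra.** If $T=AB^\top$, where $A$ and $B$ have independent columns, then $TT^+T=T$ gives
$$B^\top T^+A=\mathrm{Id}.\tag{3.1}$$
For matrices of equal rank, Wedin's inequality [Wed73] gives
$$\|T^+-\tilde T^+\|\le2\|T^+\|\,\|\tilde T^+\|\,\|T-\tilde T\|.\tag{3.2}$$

**Hilbert functions.** For a subspace $Z\subseteq\mathrm{Sym}^2\mathbb C^m$, put $Z^{(2)}=(Z\otimes Z)\cap\mathrm{Sym}^4\mathbb C^m$. Let $h_k$ be the Hilbert function of the polynomial ring modulo the quadrics that annihilate $Z$. Then $h_2=\dim Z$ and $h_4=\dim Z^{(2)}$.

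We use the following cases of the theorems of Macaulay and Gotzmann [BH98, Theorems 4.2.10 and 4.3.3], for $k\ge2$.

- If $h_k\le k$, then $h_{k+1}\le h_k$.
- If $k<h_k\le2k$, then $h_{k+1}\le h_k+1$. Equality implies $h_{k+j}=h_k+j$ for all $j\ge0$.

**Lemma 3.1.** If $\dim Z\le4$ and $\dim Z^{(2)}>\dim Z$, then $\{x:\hat x\in Z\}$ contains a two-dimensional subspace.

*Proof.* Take the least $k\in\{2,3\}$ with $h_{k+1}>h_k$. Then $k<h_k\le4$, so $h_{k+j}=h_k+j$ for all $j$. The quadrics therefore define a projective scheme of dimension one and degree one, which contains a line. ∎

## 4 Two gadgets

### 4.1 The variable gadget

Let $U\subset\mathbb R^3$ be the plane of vectors with coordinate sum zero. Let $\Omega_0,\Omega_1,\Omega_2$ consist of the cyclic shifts of
$$(1,-1,0),\qquad\tfrac17(3,5,-8),\qquad\tfrac17(5,3,-8),$$
respectively. These nine vectors have squared length 2 and span distinct lines.

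**Lemma 4.1.** The tensor $\Theta=\sum_{z\in\Omega_s}z^{\otimes4}$ does not depend on $s$. Its image is $\mathrm{Sym}^2U$, and for $x,y\in U$,
$$\hat x^\top\Theta^+\hat y=\tfrac1{12}\big(4\langle x,y\rangle^2-\|x\|^2\|y\|^2\big).$$
For $p\in\Omega_s$, the quadratic form $x\mapsto\hat p^\top\Theta^+\hat x$ vanishes exactly on the lines through the other two vectors of $\Omega_s$, and these zeros are simple.

*Proof.* The vectors of $\Omega_s$ meet at angles $2\pi/3$, and $\sum_{k=0}^2\cos^4(\phi+2\pi k/3)=9/8$ for every $\phi$. So $\Theta$ does not depend on $s$.

The squares from $\Omega_0$ form a basis of $\mathrm{Sym}^2U$. Both sides of the formula are bilinear in $\hat x,\hat y$, and by (3.1) they agree on this basis. The last statement follows from the formula. ∎

### 4.2 The clause gadget

Let $H\subset\mathbb R^5$ be the hyperplane of vectors with coordinate sum zero. Put $p_j=\mathbf 1-5e_j$, so that $p_1,\dots,p_4$ is a basis of $H$.

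Let $R\subset\mathrm{Sym}^2H$ consist of the matrices with constant diagonal. The diagonal of $\hat p_j$ is $\mathbf 1+15e_j$. Hence $\hat p_1,\dots,\hat p_4$ are independent modulo $R$, and $\dim R=10-4=6$.

Define a symmetric 4-tensor $F$ on $\mathbb R^5$ as follows. Reduce the monomial $x_ax_bx_cx_e$ using the relations $x_k^2=1$. Set $F_{abce}$ to $64$, $-16$ or $24$ according as the result has degree 0, 2 or 4.

**Lemma 4.2.**

1. $F$ lies in $\mathrm{Sym}^4H$ and is positive semidefinite with image $R$.
2. No nonzero complex $x$ has $\hat x\in R\otimes\mathbb C$, and $\dim(R\otimes\mathbb C)^{(2)}=1$.
3. For each $j$ there is a set $\Xi_j\subset H$ of seven vectors with $F+p_j^{\otimes4}=\sum_{x\in\Xi_j}x^{\otimes4}$.
4. For $x\in H$, we have $\hat x\in R\oplus\mathbb R\hat p_j$ exactly when the four numbers $x_k^2$ with $k\ne j$ agree. These $x$ form the eight lines through $\Xi_j\cup\{p_j\}$. On each of these lines, $\hat x$ has a nonzero coefficient on $\hat p_j$ when $x\neq0$.

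*Proof.* The sum $\sum_eF_{abce}$ equals either $64-4\cdot16$ or $-3\cdot16+2\cdot24$. Both are zero, so $F\in\mathrm{Sym}^4H$. Since $F_{aace}$ does not depend on $a$, the image of $F$ lies in $R$.

Fix $j$. Up to sign, eight vectors $x\in H$ have $x_k=\pm1$ for all $k\ne j$. Three have $x_j=0$, four have $|x_j|=2$, and the last is $p_j$. Give them the weights $w(x)=15$, $5$ and $-1$, respectively.

In the coordinates other than $j$, the weighted sums of the multilinear monomials of degree 0, 2 and 4 are
$$45+20-1=64,\qquad-15+0-1=-16,\qquad45-20-1=24 .$$
These four coordinates parametrize $H$, so $F=\sum_xw(x)x^{\otimes4}$. Let $\Xi_j$ consist of the vectors $w(x)^{1/4}x$ of positive weight. This proves part 3. Part 4 follows by reading diagonals: for the eight vectors above, the coefficient of $\hat p_j$ in $\hat x$ is $(x_j^2-1)/15\ne0$.

The only linear relation among the eight squares has coefficients $\prod_{k\ne j}x_k$, so any seven are independent. Thus $F+\hat p_j\hat p_j^\top$ is positive definite on $R\oplus\mathbb R\hat p_j$. It is block diagonal for this direct sum, which proves part 1.

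If $\hat x\in R\otimes\mathbb C$, the five coordinates of $x$ agree up to sign and sum to zero, so $x=0$. Hence the four quadrics defining $R$ form a regular sequence in four variables. The quotient has Hilbert series $(1+t)^4$, so $h_4=1$. ∎

The lines through the vectors of $\Xi_1,\dots,\Xi_5$ are distinct from each other and from the lines through the $p_j$.

## 5 Encoding a circuit

### 5.1 A constraint system

A *system* has variables with values in $\{0,1,2\}$. Its clauses are disjunctions of one to three literals "$v=s$" on distinct variables. A satisfying assignment is *tight* if every clause has exactly one true literal and every variable occurs in some true literal.

**Lemma 5.1.** From a circuit $\varphi$ one can compute a system of size $O(|\varphi|)$ such that:

- each literal occurs at most three times;
- the variable–clause incidence graph has girth at least 12;
- its satisfying assignments are all tight, and correspond bijectively to those of $\varphi$.

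*Proof.* We may assume that $\varphi$ uses AND and NOT gates and that every input feeds an AND gate. Replace each gate $z=x\wedge y$, where $x,y$ are possibly negated, by
$$z+a+\neg x=1,\qquad z+b+\neg y=1,\qquad a+b+c=1,$$
with new Boolean variables $a,b,c$. These equations force $z=x\wedge y$ and determine $a,b,c$. Add an equation setting the output to 1.

Use a separate copy of each variable for each occurrence. Join consecutive copies $x,x'$ by the clauses $(x=0)\vee(x'=1)$ and $(x=1)\vee(x'=0)$. For each equation $\ell_1+\dots+\ell_k=1$, introduce a variable $u$ and the clauses
$$(\ell_1=1)\vee\dots\vee(\ell_k=1),\qquad(\ell_j=0)\vee(u=j-1)\quad(j\le k).$$
Here "$\neg x=s$" means "$x=1-s$".

In a satisfying assignment some $\ell_j$ is 1. This forces $u=j-1$, and then forces the other $\ell_{j'}$ to be 0. All the required properties now hold, except for the girth.

Finally, replace each occurrence of a literal $\lambda$ by "$y=1$" for a new variable $y$, and add the clause $(y=0)\vee\lambda$. A false $\lambda$ forces $y=0$, so the old system must still be satisfied. The unique true literal of each old clause must then have $y=1$. This preserves the bijection and tightness. Each edge of the incidence graph becomes a path of length 3, so the girth is at least 12. ∎

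### 5.2 The tensor

We call variables and clauses *gadgets*. Give each variable $v$ three coordinates, with a copy $U_v$ of $U$ and a copy $\Theta_v$ of $\Theta$. Give each occurrence of "$v=s$" its own vector from the copy of $\Omega_s$ in $U_v$. We call this vector a *port*. Each port belongs to one variable and one clause.

Give each clause $C$ a space $P_C$ spanned by $4-|C|$ further coordinates. Embed $H$ linearly by sending $p_1,\dots,p_{|C|}$ to the ports of $C$, and the rest of $p_1,\dots,p_4$ to the coordinate vectors of $P_C$. Let $U_C,R_C,F_C$ be the images of $H,R,F$. Define
$$T=\sum_v\Theta_v+\sum_CF_C,\qquad n=3\cdot\#\text{variables}+6\cdot\#\text{clauses}.$$
The tensor $T$ is rational, and the number $d$ of coordinates is less than $n$. Put
$$S_v=\mathrm{Sym}^2U_v,\qquad S_C=R_C\oplus\mathrm{Span}\{\hat p:p\text{ a port of }C\},\qquad S=\sum_vS_v+\sum_CR_C .$$

Let $\pi_g$ be the Euclidean projector onto $U_g$. We call the mutually orthogonal spaces $U_v$ and $P_C$ *blocks*. The blocks of a clause $C$ are $P_C$ and the $U_v$ with $v\in C$. Two distinct blocks are *adjacent* if they are blocks of a common clause.

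By the girth bound, that clause is unique, and pairwise adjacent blocks all belong to one clause. Each block is adjacent to $O(1)$ others. We will use two consequences.

**(L1)** For $g\ne C$, the space $\pi_CU_g$ lies in the line through a port of $C$. Hence $\pi_g^{\otimes2}S\subseteq S_g$ for every gadget $g$.

**(L2)** Let $Y\in S$, and let $\xi,\xi'$ lie in distinct blocks. If the blocks are not adjacent, then $Y(\xi,\xi')=0$. If they are blocks of $C$, then $Y(\xi,\xi')=Y(\pi_C\xi,\xi')$, since only the summand of $Y$ in $R_C$ contributes.

**Lemma 5.2 (Conditioning).** $T$ is positive semidefinite with image $S$ and rank $n$. Its nonzero eigenvalues are $\Theta(1)$. For the form $\beta(y,z)=y^\top T^+z$, the sum
$$S=\bigoplus_vS_v\oplus\bigoplus_CR_C\tag{5.1}$$
is orthogonal, and $\beta$ restricts to $\Theta_v^+$ on $S_v$.

*Proof.* Let $\Sigma$ be the summation map onto $S$ from the external direct sum of the $S_v$ and $R_C$. Each summand is Euclidean-orthogonal to all but $O(1)$ others, so $\|\Sigma\|=O(1)$.

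Conversely, let $Y=\sum_vY_v+\sum_CY_C$. By (L1), $\pi_C^{\otimes2}Y$ equals $Y_C$ plus a combination of squares of ports of $C$. Those squares are independent modulo $R_C$, so $\|Y_C\|=O(\|\pi_C^{\otimes2}Y\|)$. Bounded overlap gives $\sum_C\|Y_C\|^2=O(\|Y\|^2)$. It follows that $\sum_v\|Y_v\|^2=\|Y-\sum_CY_C\|^2=O(\|Y\|^2)$.

So all singular values of $\Sigma$ are $\Theta(1)$. We have $T=\Sigma D\Sigma^\top$, where $D$ is block diagonal with positive definite blocks $\Theta_v$ and $F_C$ of finitely many isometry types. This gives the spectral claims. By (3.1), $\Sigma^\top T^+\Sigma=D^{-1}$, which gives the rest. ∎

From now on, orthogonality inside $S$ refers to $\beta$. The square of each port is a unit vector. By Lemma 4.1, two distinct ports at a variable have orthogonal squares exactly when they represent the same value.

Call a set of ports *consistent* if it contains a port of every clause, and any two of its ports at the same variable have orthogonal squares. Given a consistent set, some satisfying assignment makes all of its ports true.

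**Lemma 5.3 (Completeness).** Each satisfying assignment gives a decomposition $T=\sum_{i\le n}a_i^{\otimes4}$ into $O(1)$-conditioned real vectors. These vectors are at distance $\Omega(1)$ from every port line.

*Proof.* If $v$ has value $s$, expand $\Theta_v$ using $\Omega_s$. For each clause $C$, move the term $p^{\otimes4}$ of its true port from the variable to $F_C$, and apply Lemma 4.2(3). Each clause removes one term and adds seven, so there are $n$ terms.

The Gram matrix $G$ of the $\hat a_i$ has the nonzero spectrum of $T$. The Gram matrix of the $\hat a_i\otimes\bar a_i$ is the entrywise product of $G$ with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, its norm is at most $\|G\|$.

By tightness, every true port has been moved. So no $a_i$ lies on a port line. The distance bound follows because there are only finitely many local configurations. ∎

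## 6 Rounding

This section proves part 2 of Theorem 1.2. The argument also applies when $T$ is padded with zero coordinates.

**Lemma 6.1.** Let $\eta$ be at most a small constant, and suppose $\|T-\sum_{i\le n}b_i^{\otimes4}\|\le\eta$ for real $b_i$. Then the system is satisfiable. If its satisfying assignment is unique, then $\mathrm{dist}(a,b)=O(\eta)$.

We first show that each $b_i$ is close to the space of a single gadget.

### 6.1 Locating a component

**Lemma 6.2.** Suppose $\|b\|=\Theta(1)$ and $\hat b$ is within a sufficiently small distance $\eta$ of $S$. Then $b$ is within $O(\sqrt\eta)$ of some $U_g$. The bound improves to $O(\eta)$ if $b$ is at distance $\Omega(1)$ from every port line.

*Proof.* Choose $Y\in S$ with $\|\hat b-Y\|\le\eta$. Let $b_0$ be the longest projection of $b$ onto a block. Since $Y$ is supported on pairs of equal or adjacent blocks,
$$\|b\|^4\le\eta^2+O(\|b_0\|^2\|b\|^2).$$
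So $\|b_0\|=\Omega(1)$, and $b$ is within $O(\eta)$ of $Yb_0/\|b_0\|^2$. If $b_0\in P_C$, then $Yb_0\in U_C$ and we are done.

Suppose $b_0\in U_v$. For each clause $C\ni v$, let $b_C$ be the Euclidean projection of $b$ onto the part of $U_C$ perpendicular to $U_v$. Since $Yb_0\in U_v+\sum_{C\ni v}U_C$,
$$b=b_0+\sum_{C\ni v}b_C+O(\eta).$$
Choose $C$ to maximize $r=\|b_C\|$, and let $p$ be its port at $v$. By (L2),
$$r\,\|b_{C'}\|\le\eta\quad(C'\ne C),\qquad r\cdot\mathrm{dist}(b_0,\mathbb Rp)\le\eta .$$
Hence $b$ is within $O(r+\eta)$ of $U_v$ and within $O(\eta/r)$ of $U_C$. One of these bounds is $O(\sqrt\eta)$.

Also, $b$ is within $O(r+\eta/r)$ of $\mathbb Rp$. If its distance from that line is $\Omega(1)$, then $r=\Omega(1)$ or $r=O(\eta)$. Either case gives the improved bound. ∎

### 6.2 Extracting the assignment

*Proof of Lemma 6.1.* Put $\tilde T=\sum_i\hat b_i\hat b_i^\top$. By Weyl's inequality it has rank exactly $n$, with nonzero eigenvalues $\Theta(1)$. So $\|b_i\|=\Theta(1)$, and $\hat b_i=\tilde T\tilde T^+\hat b_i$ is within $O(\eta)$ of $S$. By (3.1) and (3.2), $\beta(\hat b_i,\hat b_k)=\mathbf 1_{i=k}+O(\eta)$.

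Set $\delta=\sqrt\eta$. By Lemma 6.2 and (L1), there are gadgets $g(i)$ and vectors $y_i\in S_{g(i)}$ with
$$\mathrm{dist}(b_i,U_{g(i)})=O(\delta),\qquad\|y_i-\hat b_i\|=O(\delta),\qquad\beta(y_i,y_k)=\mathbf 1_{i=k}+O(\delta).\tag{6.1}$$

Since $\dim S_g\le9$, each gadget receives at most nine indices. Each $S_g$ is orthogonal to all but $O(1)$ others. The $\beta$-Gram matrix of the $y_i$ therefore has $O(1)$ nonzero entries in each row, and is strictly diagonally dominant. Hence the $y_i$ form a basis of $S$. As $R_C$ is orthogonal to every $S_g$ with $g\ne C$, each clause receives at least six indices.

*Selecting ports.* For each clause $C$, fix an index $i(C)$ assigned to it. By Lemma 4.2(2), $y_{i(C)}$ is at distance $\Omega(1)$ from $R_C$. So we can select a port $p$ of $C$ with $|\beta(y_{i(C)},\hat p)|=\Omega(1)$.

Suppose distinct clauses $C,C'$ have ports $p,p'$ at $v$. For $y\in S_C$, $y'\in S_{C'}$ and $z\in S_v$, the orthogonal sum (5.1) gives
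$$\beta(y,y')=\beta(y,\hat p)\,\beta(\hat p,\hat p')\,\beta(\hat p',y'),\qquad\beta(y,z)=\beta(y,\hat p)\,\beta(\hat p,z).\tag{6.2}$$
If $p$ and $p'$ are both selected, (6.1) and (6.2) give $\beta(\hat p,\hat p')=O(\delta)$. This inner product takes finitely many values, so it is zero. The selected ports are consistent, and the system is satisfiable.

Now suppose the satisfying assignment is unique. By tightness, the selected ports are exactly the true ports, and every variable has one.

*Indices assigned to a clause.* Let $g(i)=C$, and let $p$ be the true port of $C$. Each false port $q$ of $C$ shares its variable with a selected port $p'$ of another clause, and $\beta(\hat q,\hat p')\ne0$. By (6.2), $\beta(y_i,\hat q)=O(\delta)$. Thus $\hat b_i$ is within $O(\delta)$ of $R_C\oplus\mathbb R\hat p$.

Write $\pi_Cb_i$ in the coordinates of $H$, with $p=p_j$. The squares of its four coordinates other than $j$ agree up to $O(\delta)$, and they are $\Omega(1)$. So $b_i$ is within $O(\delta)$ of one of the eight lines in Lemma 4.2(4).

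The squares of the vectors in $\Xi_j\cup\{p\}$ are $\beta$-unit vectors, so the condition $\beta(y_i,y_i)=1+O(\delta)$ fixes the length. Up to sign, $b_i$ is within $O(\delta)$ of one of these eight vectors. That vector cannot be $p$, because $C$ has other indices and $\hat p$ is orthogonal to none of the eight squares.

*Indices assigned to a variable.* Let $g(i)=v$, and let $s$ be the value of $v$. By (6.2), $\beta(\hat p,y_i)=O(\delta)$ for every true port $p$ at $v$. By Lemma 4.1 and the same normalization, $\pm b_i$ is within $O(\delta)$ of a vector of $\Omega_s$ that is not a port.

Every $b_i$ is therefore within $O(\delta)$ of some $\pm a_k$. By (6.1), different indices $i$ give different indices $k$. Hence $\mathrm{dist}(a,b)=O(\delta)$.

By Lemma 5.3, every $b_i$ is now at distance $\Omega(1)$ from the port lines. The improved bound in Lemma 6.2 gives (6.1) with $\delta=\eta$. Repeating the argument gives $\mathrm{dist}(a,b)=O(\eta)$. ∎

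## 7 Limits of decompositions

In this section all spaces are complexified, and $\beta$ is extended bilinearly. A tensor $X\in S\otimes S$ acts on $S$ by $y\mapsto XT^+y$. Under this action, $T$ is the identity and symmetric matrices are $\beta$-self-adjoint.

**Lemma 7.1.** If $T$ has border rank at most $n$ over $\mathbb C$, then the system is satisfiable.

The proof has three steps. We construct an algebra, split $S$ into invariant pieces, and count dimensions.

### 7.1 The limiting algebra

**Lemma 7.2.** If $T$ has border rank at most $n$, then some $n$-dimensional subspace $\mathcal A\subseteq S^{(2)}$ acts on $S$ as a commutative algebra containing the identity.

*Proof.* Let $T_t\to T$, where each $T_t$ is a sum of $n$ product tensors. Let $\mathcal A_t$ be the span of those terms.

Consider any of the three square flattenings. For large $t$, that flattening of $T_t$ has rank exactly $n$, and its row and column spaces converge to $S$. The $n$ terms are then independent, and each lies in the tensor product of those two spaces.

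Pass to a subsequence along which $\mathcal A_t$ converges in the Grassmannian to a subspace $\mathcal A$. Then $\dim\mathcal A=n$ and $T\in\mathcal A$. Moreover $\mathcal A\subseteq S\otimes S$ in all three flattenings. Since $S\subseteq\mathrm{Sym}^2$, every element of $\mathcal A$ is fixed by all transpositions of modes. So $\mathcal A\subseteq S^{(2)}$.

In a fixed flattening, the decomposition reads $T_t=AB^\top$, and $\mathcal A_t=\{ADB^\top:D\text{ diagonal}\}$. By (3.1), this space is closed under the product $XT_t^+Y$, and the product is commutative on it. By (3.2), $T_t^+\to T^+$, so both properties pass to the limit. ∎

### 7.2 Splitting into invariant pieces

**Lemma 7.3.** Every $X\in S^{(2)}$ is a sum $\sum_gX_g$ with $X_g\in S_g\otimes S_g$.

*Proof.* Put $X_C=\pi_C^{\otimes4}X$. By (L1), it lies in $S_C\otimes S_C$. Evaluate $X-\sum_CX_C$ on four vectors, each taken from a block, and not all from one $U_v$.

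If two of the blocks are distinct and not adjacent, every term vanishes. Otherwise the blocks belong to a unique clause $C$. By (L2) and symmetry, we may apply $\pi_C$ to each argument in turn without changing the value of $X$. So $X$ and $X_C$ agree, and the other $X_{C'}$ vanish.

Thus $X-\sum_CX_C\in\sum_v\mathrm{Sym}^4U_v$. ∎

As an operator, $X_g$ has image in $S_g$ and kills $S_g^\perp$.

For a port $p$ of a clause $C$, put $S_p^\circ=S_C\cap\hat p^\perp$. Call $p$ *active* if $\beta(Xz,\hat p)\ne0$ for some $X\in\mathcal A$ and $z\in S_p^\circ$. Define
$$Q_C=R_C\oplus\mathrm{Span}\{\hat p:p\text{ active in }C\},\qquad Q_v=\{y\in S_v:y\perp\hat p\text{ for all active }p\text{ at }v\}.$$

**Lemma 7.4.** Distinct active ports have orthogonal squares. Hence $S=\bigoplus_gQ_g$ is an orthogonal sum. Each $Q_g$ is invariant under $\mathcal A$.

*Proof.* Ports at different variables have orthogonal squares by (5.1). Fix a variable $v$.

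For a port $p$ at $v$, consider the paths of length one to four in the incidence graph that leave $v$ through the clause of $p$. Let $B_p$ be the sum of the summands of (5.1) at their endpoints. Then $S_p^\circ\subseteq B_p$. By the girth bound, the spaces $B_p$ are orthogonal to each other and to $S_v$. Lemma 7.3 gives, for every $X\in\mathcal A$,
$$XS_p^\circ\subseteq\mathbb C\hat p\oplus B_p,\qquad XS_v\subseteq S_v\oplus\bigoplus_{q\text{ at }v}S_q^\circ .\tag{7.1}$$

Let $p$ be an active port at $v$, with clause $C$. Put
$$N=(S_v\cap\hat p^\perp)\oplus\bigoplus_{q\text{ at }v,\ q\ne p}S_q^\circ .$$
This space is orthogonal to $S_C$. So Lemma 7.3 also gives $YN\subseteq S_v\oplus\bigoplus_{q\ne p}B_q$ for every $Y\in\mathcal A$. For $z\in S_p^\circ$ and $y\in N$, it follows that
$$\beta(Xz,\hat p)\,\beta(\hat p,Yy)=\beta(Xz,Yy)=\beta(YXz,y)=0 .$$
The last equality is (7.1) applied to $YX\in\mathcal A$.

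Since $p$ is active, we can choose $X,z$ with $\beta(Xz,\hat p)\ne0$. Hence $Y\hat p\perp N$ for every $Y$. By (7.1), $Y\hat p\in S_C\oplus N$, and we conclude that
$$\mathcal A\hat p\subseteq S_C.\tag{7.2}$$

Let $q$ be another active port at $v$. Choose $X$ and $z\in S_q^\circ$ with $\beta(Xz,\hat q)\ne0$. By (7.2) and (7.1),
$$0=\beta(X\hat p,z)=\beta(\hat p,Xz)=\beta(\hat p,\hat q)\,\beta(Xz,\hat q).$$
So $\hat p\perp\hat q$.

It remains to prove invariance. Let $y\in Q_C$. By Lemma 7.3 and (7.2), $Xy\in S_C$. For an inactive port $q$ of $C$ we have $y\in S_q^\circ$, so $Xy\perp\hat q$. Thus $Xy\in Q_C$.

Let $y\in Q_v$. For any port $q$ at $v$ and any $z\in S_q^\circ$, (7.1) gives
$$\beta(Xy,z)=\beta(y,\hat q)\,\beta(Xz,\hat q).$$
The first factor vanishes if $q$ is active, and the second vanishes otherwise. So $Xy\in S_v$. By (7.2) and self-adjointness, $Xy$ is orthogonal to the squares of the active ports at $v$. Thus $Xy\in Q_v$. ∎

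### 7.3 Counting dimensions

Let $\mathcal A_g$ be the restriction of $\mathcal A$ to $Q_g$, viewed as a subspace of $Q_g\otimes Q_g$. A commutative algebra of matrices can have larger dimension than the space it acts on, so the next bound uses the geometry of the gadget.

**Lemma 7.5.** For every gadget, $\dim\mathcal A_g\le\dim Q_g$. If a clause $C$ has no active port, then $\dim\mathcal A_C\le1$.

*Proof.* By Lemma 7.4, each $X\in\mathcal A$ is the sum of its restrictions $X|_{Q_g}$. By (L1), $\pi_C^{\otimes4}X$ equals $X|_{Q_C}$ plus a combination of fourth powers of ports. So $X|_{Q_C}$ is a symmetric tensor, and $\mathcal A_C\subseteq Q_C^{(2)}$. If $C$ has no active port, then $Q_C=R_C$, and Lemma 4.2(2) gives the second claim.

For the first claim, choose $y\in Q_g$ so that $M=\mathcal A_gy$ has the largest possible dimension. Let $\mathcal N=\{X\in\mathcal A_g:Xy=0\}$, so that
$$\dim\mathcal A_g=\dim M+\dim\mathcal N .$$

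Every $X\in\mathcal N$ has image in $M$. To see this, suppose $Xy'\notin M$, and let $X_1y,\dots,X_my$ be a basis of $M$. For small $t\ne0$, the vectors $Xy'$ and $X_k(y+ty')$ are independent and lie in $\mathcal A_g(y+ty')$. This contradicts the choice of $y$.

The image of $X$ is also orthogonal to $M$, since $\beta(Xz,Yy)=\beta(z,YXy)=0$. Taking complements inside $Q_g$, put $Z=M\cap M^\perp$. Then $\mathcal N\subseteq Z\otimes Z$, and $\beta$ vanishes identically on $Z$. The form $\beta$ is nondegenerate on $Q_g$, so $\dim Z\le\frac12\dim Q_g$.

We claim that $\dim\mathcal N\le\dim Z$. For a variable this is immediate, since $\dim Z\le1$.

For a clause, $\dim Z\le4$ and $\mathcal N\subseteq Z^{(2)}$. If the claim failed, Lemma 3.1 would give a two-dimensional space $L$ with $\hat x\in Z$ for all $x\in L$. The ports are among $p_1,p_2,p_3$, so every such $x$ satisfies $x_4^2=x_5^2$ in the coordinates of $H$. Hence $L$ lies in one of the two three-dimensional spaces $x_4=\pm x_5$.

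Both spaces are defined over $\mathbb R$. So $L$ meets its complex conjugate nontrivially, and contains a real vector $x\ne0$. But $\beta$ is positive definite on real vectors of $S$, so $\beta(\hat x,\hat x)>0$. This contradicts $\hat x\in Z$.

Therefore $\dim\mathcal A_g\le\dim M+\dim M^\perp=\dim Q_g$. ∎

*Proof of Lemma 7.1.* Suppose $k$ clauses have no active port. By Lemmas 7.2, 7.4 and 7.5,
$$n=\dim\mathcal A\le\sum_g\dim\mathcal A_g\le\sum_g\dim Q_g-5k=n-5k .$$
So $k=0$, and the active ports form a consistent set. ∎

## 8 Lifting under noise of order $\kappa$

We now prove Theorem 1.4(a). Implied constants in this section may depend on $K$. We use the following special case of a theorem of Ma, Shi and Steurer.

**Theorem 8.1 ([MSS16, Theorem 5.2]).** Let $w_1,\dots,w_n$ be orthonormal. Let $\mathcal P$ be a system of constant-degree polynomial constraints in $(u,x)$ that includes $\|u\|^2=\|x\|^2=1$. Suppose each $w_i$ is the $u$-part of a solution. Suppose also that $\mathcal P$ has a constant-degree sum-of-squares proof of $\sum_i\langle w_i,u\rangle^4\ge1-\varepsilon$, with $\varepsilon$ below a small constant. Then a randomized polynomial-time algorithm, given $\mathcal P$, returns unit vectors within Hausdorff distance $O(\sqrt\varepsilon)$ of the $w_i$, up to sign.

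*Proof of Theorem 1.4(a).* Put $T_0=\sum_ia_i^{\otimes4}$. Let $J$ project onto its image, and let $W=(T_0^+)^{1/2}$. The vectors $w_i=W\hat a_i$ are orthonormal.

Define $\tilde J$ and $\tilde W$ in the same way from the top $n$ eigenpairs of the symmetrized input. The Davis–Kahan theorem gives $\|\tilde J-J\|=O(\eta)$. We also have $\|\tilde W-W\|=O(\eta)$, because
$$W=(T_0+\mathrm{Id}-J)^{-1/2}-(\mathrm{Id}-J)$$
and the inverse square root is Lipschitz in spectral norm on matrices bounded below by a positive constant.

*Lifting.* Let $\Pi=J\otimes\mathrm{Id}$, let $\Pi_{\rm sym}$ project onto the symmetric 3-tensors, and let $S_3=\mathrm{Span}\{a_i^{\otimes3}\}$. The analysis in [HSS19] perturbs $\Pi\Pi_{\rm sym}\Pi$, whose spectral gap is at least $\kappa^2$. We perturb a square root instead:
$$Ly=\big((\mathrm{Id}-\Pi)y,\ (\mathrm{Id}-\Pi_{\rm sym})\Pi y\big),\qquad L^\top L=\mathrm{Id}-\Pi\Pi_{\rm sym}\Pi .$$

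The map $L$ kills $S_3$. Write $\Pi y=y_0+y_1$, with $y_0\in S_3$ and $y_1$ of the form in Definition 1.1. Non-degeneracy gives $\|(\mathrm{Id}-\Pi_{\rm sym})y_1\|\ge\kappa\|y_1\|$. Hence
$$\|Ly\|\ge\kappa\cdot\mathrm{dist}(y,S_3).$$

Define $\tilde L$ using $\tilde J$, so that $\|\tilde L-L\|=O(\eta)$. Let $\tilde S_3$ be the span of its bottom $n$ right singular vectors. This is the subspace computed in [HSS19]. A unit vector $y\in\tilde S_3$ has $\|\tilde Ly\|=O(\eta)$, and so lies within $O(\eta/\kappa)$ of $S_3$. Both spaces have dimension $n$, so their projectors differ by $O(\eta/\kappa)$.

The map $W\otimes\mathrm{Id}$ has norm at most $\sqrt K$. It sends the $\hat a_i\otimes\bar a_i$ to the orthonormal vectors $w_i\otimes\bar a_i$, so on $S_3$ it is bounded below by $1/\sqrt K$. The projector $M$ onto $(\tilde W\otimes\mathrm{Id})\tilde S_3$ therefore satisfies
$$\Big\|M-\sum_iw_iw_i^\top\otimes\bar a_i\bar a_i^\top\Big\|\le\varepsilon=O(\eta/\kappa).$$

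*Rounding.* Let $\mathcal P$ consist of $\|u\|^2=\|x\|^2=1$ and $(u\otimes x)^\top M(u\otimes x)\ge1-\varepsilon$. Each pair $(w_i,\bar a_i)$ is a solution. Write
$$u_i=\langle w_i,u\rangle,\qquad x_i=\langle\bar a_i,x\rangle,\qquad s=\sum_iu_i^2,\qquad f=\sum_iu_i^2x_i^2 .$$
The constraints imply $1-2\varepsilon\le f\le s\le1$.

Since the $a_i$ are $K$-conditioned, $|\langle\bar a_i,\bar a_j\rangle|\le1-\gamma$ for $i\ne j$, where $\gamma=1/(2K^2)$. Thus $x_i^2+x_j^2\le2-\gamma$, and
$$\gamma\sum_{i\ne j}u_i^2u_j^2\le\sum_{i,j}u_i^2u_j^2(2-x_i^2-x_j^2)=2s(s-f)\le4\varepsilon .$$
Together with $s^2\ge2s-1\ge1-4\varepsilon$, this gives $\sum_iu_i^4\ge1-8\varepsilon/\gamma$. Every step is a sum-of-squares derivation of degree at most 6.

Theorem 8.1 now gives one unit vector $u$ within $O(\sqrt\varepsilon)$ of each $\pm w_i$, after duplicates are removed. For this $u$, we have $\sum_{j\ne i}u_j^2\le1-u_i^2=O(\varepsilon)$, so
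$$\big\|(u\otimes\mathrm{Id})^\top M(u\otimes\mathrm{Id})-\bar a_i\bar a_i^\top\big\|=O(\varepsilon).$$
The top eigenvector $x$ of this matrix is within $O(\varepsilon)$ of $\pm\bar a_i$. Since $\|W(\bar a_i\otimes\bar a_i)\|=\|a_i\|^{-2}$, the vector $x/\|\tilde W\hat x\|^{1/2}$ is within $O(\varepsilon)$ of $\pm a_i$. ∎

## 9 Putting things together

*Proof of Theorem 1.2.* Apply Lemma 5.1 and build $T$ as in Section 5.2. Lemma 5.2 gives the claims about the flattening. Parts 1, 2 and 3 follow from Lemmas 5.3, 6.1 and 7.1. ∎

*Proof of Theorem 1.4(b).* By Valiant and Vazirani [VV86], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one. Let $\varphi$ be such a circuit, and let $T=\sum_ia_i^{\otimes4}$ be its tensor.

Pad $T$ with $n$ zero coordinates, with basis vectors $f_1,\dots,f_n$. The padded tensor is our input. We show that it is a noisy version of a non-degenerate tensor. For $0<t\le1$, put
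$$a_i'=a_i+tf_i .$$

The differences $\hat a_i'-\hat a_i$ have norm $O(t)$. They are Euclidean-orthogonal to each other and to every $\hat a_k$. So the Gram matrix of the squares grows by a diagonal matrix of norm $O(t^2)$, and the $a_i'$ are $O(1)$-conditioned as in Lemma 5.3. The matrix whose columns are the squares has norm $O(1)$ and changes by $O(t)$. Hence
$$\Big\|T-\sum_i(a_i')^{\otimes4}\Big\|=O(t).$$

Let $y=\sum_i\hat a_i'\otimes c_i$ with $c_i\perp a_i'$. Contracting the first mode of $\frac12(\mathrm{Id}-P_{2,3})y$ with $f_i$ gives $\frac t2(a_i'\otimes c_i-c_i\otimes a_i')$. Therefore
$$\|\tfrac12(\mathrm{Id}-P_{2,3})y\|^2\ge\frac{t^2}2\sum_i\|a_i'\|^2\|c_i\|^2=\Omega(t^2)\|y\|^2 .$$
Take $t$ to be a sufficiently large constant multiple of $\kappa$. Then the $a_i'$ are $\kappa$-non-degenerate, and the noise is $O(\kappa)$. The stability promise follows from Lemma 6.1, since $\mathrm{dist}(a,a')\le t$.

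It remains to read the assignment from the output. Consider the copies of all the $\Omega_s$ and $\Xi_j$ in all the gadgets. These vectors are known, and they are distinct up to sign. There are finitely many local configurations, so for a suitable absolute $c_0$ they are more than $4c_0$ apart, up to sign. Choose $\kappa_0$ so that $t\le c_0$.

An output $b$ with $\mathrm{dist}(a',b)\le c_0$ has $\mathrm{dist}(a,b)\le2c_0$, so it identifies every $a_i$ in this list. This reveals the true literal of every clause and, by tightness, the satisfying assignment. ∎
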